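\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\BB}{\mathsf{B}}
\newcommand{\ls}{\lambda_*}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\sgn}{sgn}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Restricted domains for ranking metrics]{Restricted domains for ranking metrics: A threshold for improving the Diaconis--Graham bound}
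\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Duchin and Tapp equip complete and partial ballots with a head-to-head distance $d_H$ (Kendall tau) and a Borda distance $d_B$ (half the Spearman footrule), related by the sharp bounds $d_B\le d_H\le 2d_B$. We ask how many ballots on $m$ candidates can be kept if the constant $2$ is to be lowered to $\lambda$ on every pair. The answer changes abruptly at a {\em critical ratio} $\ls$, which is given by a variational formula and satisfies $5/4\le\ls<7/5$. For $1\le\lambda\le\ls$, the largest such set has size exponential in $m$. For fixed $\ls<\lambda<2$ and large $m$, its size lies between $(m!)^c$ and $(m!)^{1-c}$ for some $c=c(\lambda)>0$. We also find the cost of a small improvement: for $301/m\le\varepsilon\le 1/2$, the largest share of the complete ballots on which $d_H\le(2-\varepsilon)d_B$ is $\exp(-\Theta(m\log m/\log(1/\varepsilon)))$.
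\end{abstract}

\maketitle

\section{Introduction}

There are two standard ways to say how far apart two rankings are. One counts the pairs of candidates that they order differently, and the other adds up how far the candidates move. Duchin and Tapp \cite{DT} develop these into two geometries on complete and partial ballots, with distances $d_H$ and $d_B$, and use both to find blocs of voters. They extend the inequality of Diaconis and Graham \cite{DG} to this setting: for distinct ballots,
\begin{equation}\label{E:DG}
d_B\le d_H<2d_B.
\end{equation}
This inequality is what lets their stability theorem carry a clustering from one geometry to the other.

The constant $2$ is sharp, but the witnesses are special pairs, such as a ballot and its reversal. For two random complete ballots the ratio $d_H/d_B$ is close to $3/2$, and on Scottish election data the two geometries usually select the same centers \cite{DT}. So one may hope for a better constant on a restricted {\em domain}, meaning a set of admissible ballots. If $d_H\le\lambda d_B$ throughout a domain, then for any profile drawn from it, the best cast-ballot centers in either geometry are within a factor $\lambda$ of the best in the other.

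In this paper we study how large such a domain can be. There are $m!$ complete ballots, so the basic distinction is between domains of exponential size and domains whose size is a power of $m!$. We show that one constant separates the two cases. It is the least ratio of Kendall dispersion to Borda dispersion when the candidates receive independent random scores, and it lies strictly between $1$ and $3/2$.

\subsection{Contributions}

Write $N(m,\lambda)$ for the largest number of complete ballots on which $d_H\le\lambda d_B$.
\begin{itemize}
\item {\bf A sharp threshold.} For fixed $\lambda\ge1$, the quantity $N(m,\lambda)$ is at most exponential in $m$ if and only if $\lambda\le\ls$. For $\ls<\lambda<2$ and large $m$,
$$(m!)^{c(\lambda)}\le N(m,\lambda)\le (m!)^{\frac{\lambda-\ls}{2-\ls}+o(1)},\qquad c(\lambda)>0.$$
The same holds when partial ballots are allowed (Theorem~\ref{T:main} and Corollary~\ref{C:partial}).
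\item {\bf Locating the threshold.} We prove $5/4\le\ls\le 993/710<7/5$ (Theorem~\ref{T:location}). We do not find the exact value.
\item {\bf The two ends of the range.} We determine $\log(m!/N(m,2-\varepsilon))$ up to absolute constant factors for $301/m\le\varepsilon\le1/2$ (Theorem~\ref{T:near2}). We also show that no fixed improvement of the other bound, $d_B\le d_H$, holds on $(m!)^{1-o(1)}$ complete ballots (Proposition~\ref{P:far}).
\end{itemize}

\subsection{Related work}

\subsubsection*{Ranking metrics}
Inequality \eqref{E:DG} is due to \cite{DG} for complete ballots and to \cite{DT} for partial ballots with pessimistic scoring. A version with averaged scoring appears in \cite{FKMSV}. These results, and refinements such as the exact regions in \cite{KLMS}, concern one pair of rankings at a time. Two complete ballots have $d_H=d_B$ exactly when no triple of candidates appears on them in opposite orders. This was stated in \cite{DG} and proved by Petersen and Tenner \cite{PT}. It bounds $N(m,1)$ by a Catalan number, and it is the closest earlier result to ours. We know of no earlier study of $N(m,\lambda)$ for $1<\lambda<2$.

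\subsubsection*{Large sets of rankings}
Raz \cite{Raz} proved an exponential bound for domains in which no triple appears in all six orders. That result does not apply here, because a ratio bound $\lambda>1$ forbids no pattern on a fixed number of candidates. Our question is analogous to the metric Ramsey problem, where Bartal, Linial, Mendel, and Naor \cite{BLMN} found a phase transition in the size of nearly Euclidean subsets. In our setting both metrics are fixed in advance.

\subsubsection*{Independent scores}
The quantities that define $\ls$ are affine rescalings of Kendall's tau and the footrule for a conditionally i.i.d.\ pair of random variables. The footrule of such a pair is Chatterjee's correlation; see Fuchs \cite{Fuchs}. Rockel \cite{Rockel} compares Chatterjee's correlation with Kendall's tau of the original variables under positive dependence, which is a different comparison from ours.

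\subsubsection*{Methods}
Revealing random coordinates to weaken correlations is the pinning method of Montanari \cite{Mon} and Raghavendra and Tan \cite{RT}. The first identity in \eqref{E:area} is the area theorem of coding theory \cite{AKB}. We also use Gilbert--Varshamov greedy codes, Delsarte's code--anticode argument \cite{Del}, and Maurey's martingale for permutations \cite{Mau}. Lemma~\ref{L:triangle} is in the spirit of the 123 theorem of Alon and Yuster \cite{AY}, and Lemma~\ref{L:cross} is a weak form of known identities for crossings in permutations \cite{CSZ}.

\section{Ballot domains and the critical ratio}

As in \cite{DT}, $\sigma(a)$ is the rank of candidate $a$ on ballot $\sigma$, and $d_B(\sigma,\tau)=\frac12\sum_a|\sigma(a)-\tau(a)|$. The distance $d_H$ counts $1$ for each pair of candidates ordered oppositely and $\frac12$ for each pair tied on exactly one ballot. The unlisted candidates on a partial ballot are tied at rank $m$. Ballots are complete unless we say otherwise, and logarithms are natural.

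\subsection{Close and far domains}

\begin{definition}[\textbf{Close and far domains}]
A domain is {\em $\lambda$-close} if $d_H\le\lambda d_B$ for every pair of its ballots. It is {\em $\lambda$-far} if $d_H>\lambda d_B$ for every pair of distinct ballots. Let $N(m,\lambda)$ and $M(m,\lambda)$ be the largest sizes of a $\lambda$-close and a $\lambda$-far domain of complete ballots on $m$ candidates.
\end{definition}

\begin{example}\label{X:shuffle}
Split the candidates into two slates of sizes $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$, fix an order on each, and take all interleavings. Between two interleavings, $d_H$ equals the total displacement of either slate, so $d_H=d_B$. Thus $N(m,1)\ge\binom m{\lfloor m/2\rfloor}$.
\end{example}

Our constructions use {\em generalized ballots}, which are ordered partitions of the candidates into tiers. A {\em completion} breaks all the ties. If $n$ candidates are in $q$ equal tiers, any two completions satisfy $d_B\le d_H\le n^2/(2q)$. The triangle inequality then gives the following fact.
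\begin{equation}\label{E:cut}
\parbox{0.85\textwidth}{If two ballots are each cut into $q$ equal tiers and completed again arbitrarily, then $d_H$ and $d_B$ each change by at most $n^2/q$.}
\end{equation}

\begin{lemma}\label{L:compose}
Let $\T$ be a family of generalized ballots on $n$ candidates, all with tier sizes $n_1,\dots,n_q$. If $d_H\le\lambda d_B$ for all completions of any two distinct members, then
$$N(n,\lambda)\ge|\T|\prod_iN(n_i,\lambda).$$
If instead $d_H>\lambda d_B$ for all such completions, the same inequality holds for $M$.
\end{lemma}

\begin{proof}
In each tier of each member of $\T$, place a largest close (or far) domain on the candidates of that tier, and take all the resulting completions. Between two completions of the same member, both distances are sums over the tiers. The hypothesis covers all other pairs.
\end{proof}

Taking $|\T|=1$ shows that $N$ and $M$ are supermultiplicative and nondecreasing in the number of candidates.

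\begin{remark}
The Catalan bound for $\lambda=1$ comes from counting the ballots compatible with a single ballot $\sigma$. This count gives no exponential bound for any $\lambda>1$. Indeed, let $q$ be even and divide $m$. Exchange the two halves of $\sigma$, so that $d_H=d_B=m^2/4$, and cut the result into $q$ equal tiers. There are at least $m!/q^m$ completions, and each has ratio at most $(q+2)/(q-2)$ with $\sigma$.
\end{remark}

\subsection{The critical ratio}

Suppose the candidates draw independent scores with distribution functions $F_a$. Then $p_{ab}=\int F_a\,dF_b$ is the probability that a draw from $F_a$ is less than an independent draw from $F_b$.

\begin{definition}[\textbf{Critical ratio}]
For a finite nonempty list $F_1,\dots,F_r$ of continuous distribution functions on the line, set
$$\HH=\sum_{a,b}p_{ab}(1-p_{ab}),\qquad \BB=\sum_{a,b}\int F_a(1-F_a)\,dF_b.$$
The sums run over all ordered pairs, and each diagonal pair contributes $\frac14$ to $\HH$ and $\frac16$ to $\BB$. The {\em critical ratio} is $\ls=\inf\HH/\BB$, taken over all such lists.
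\end{definition}

\begin{example}\label{X:lattice}
A single distribution gives the familiar ratio $3/2$. Now let $F_a$ be uniform on $[\frac35a,\frac35a+1]$, so that only consecutive supports overlap. Each ordered consecutive pair contributes $\frac2{25}\cdot\frac{23}{25}=\frac{46}{625}$ to $\HH$ and $\int_0^{2/5}x(1-x)\,dx=\frac{22}{375}$ to $\BB$. As $r\to\infty$,
$$\frac{\HH}{\BB}\to\frac{1/4+92/625}{1/6+44/375}=\frac{993}{710}.$$
\end{example}

\begin{theorem}[Location of the critical ratio]\label{T:location}
$\frac54\le\ls\le\frac{993}{710}<\frac75$.
\end{theorem}

To prove the lower bound, we count overlaps of quantile intervals. Let $Q_a(u)=\min\{x:F_a(x)\ge u\}$. For $0<s<t<1$, let $c(s,t)$ be the number of ordered pairs $(a,b)$, including $a=b$, for which $[Q_a(s),Q_a(t)]$ meets $[Q_b(s),Q_b(t)]$.

\begin{lemma}\label{L:triangle}
If $s<u<t$, then $\sqrt{c(s,t)}\le\sqrt{c(s,u)}+\sqrt{c(u,t)}$.
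\end{lemma}

\begin{proof}
Put $I_a=[Q_a(s),Q_a(u)]$ and $J_a=[Q_a(u),Q_a(t)]$. Draw an arc $a\to b$ when
$$Q_a(u)<Q_b(s)\le Q_a(t)<Q_b(u),$$
and let $k$ be the number of arcs. If $I_a\cup J_a$ meets $I_b\cup J_b$ while $I_a\cap I_b=J_a\cap J_b=\emptyset$, then $a\to b$ or $b\to a$. Hence $c(s,t)\le c(s,u)+c(u,t)+2k$.

The $J$-intervals of the in-neighbors of $b$ all contain $Q_b(s)$, and the $I$-intervals of the out-neighbors of $a$ all contain $Q_a(t)$. So if $a\to b$, then $J_a$ meets at least $\deg^-(b)$ of the $J$-intervals, and $I_b$ meets at least $\deg^+(a)$ of the $I$-intervals. Averaging over the arcs at each vertex gives
$$c(u,t)\ge\sum_{a\to b}\frac{\deg^-(b)}{\deg^+(a)},\qquad c(s,u)\ge\sum_{a\to b}\frac{\deg^+(a)}{\deg^-(b)}.$$
By Cauchy--Schwarz, $k^2\le c(s,u)c(u,t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:location}]
The upper bound is Example~\ref{X:lattice}. For the lower bound, write $z=t-s$. We first show that
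\begin{equation}\label{E:quantile}
\BB=\iint_{s<t}c(s,t)\,z\,ds\,dt,\qquad \HH\ge\iint_{s<t}c(s,t)\,(2z-z^2)\,ds\,dt.
\end{equation}
Fix $a,b$ and set $e(u,v)=\sgn(Q_a(u)-Q_b(v))$, which is $\pm1$ almost everywhere. The indicator $\chi(s,t)$ that the two quantile intervals meet equals $\frac12(e(t,s)-e(s,t))$ almost everywhere. So for independent uniform $U,U'$ on $(0,1)$ and any continuous odd function $\phi$,
$$\E[e(U,U')\phi(U-U')]=2\iint_{s<t}\chi(s,t)\phi(z)\,ds\,dt.$$

First take $\phi(z)=z$. Write $U-U'=(U-\frac12)-(U'-\frac12)$ and use $\int_0^1\sgn(u-x)(u-\frac12)\,du=x(1-x)$. The left side becomes $\int F_a(1-F_a)\,dF_b+\int F_b(1-F_b)\,dF_a$.

Next take $\phi(z)=2z-z|z|$, so that $\phi(U-U')$ is uniform on $[-1,1]$. We have $e=-1$ with probability $p_{ab}$. The left side is largest when this happens on the lowest values of $\phi$, so it is at most $2p_{ab}(1-p_{ab})$. Summing over $a,b$ proves \eqref{E:quantile}.

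It follows that $\HH-\frac54\BB\ge G-L$, where
$$G=\iint_{0<z<3/4}c(s,t)\,z(\tfrac34-z)\,ds\,dt,\qquad L=\iint_{z>3/4}c(s,t)\,z(z-\tfrac34)\,ds\,dt.$$
To see that $L\le G$, we split each long interval at a random point with density $\pi(u)=48(u-\frac14)(\frac34-u)$ on $(\frac14,\frac34)$. For $s<\frac14$ and $t>\frac34$, put
$$f(s)=\int\pi(u)\sqrt{c(s,u)}\,du,\qquad g(t)=\int\pi(u)\sqrt{c(u,t)}\,du.$$
Lemma~\ref{L:triangle} gives $c(s,t)\le(f(s)+g(t))^2$. By Cauchy--Schwarz,
$$f(s)^2\le R(s)\int_{1/4}^{3/4}c(s,u)(u-s)(\tfrac34-u+s)\,du,\qquad R(s)=\int_{1/4}^{3/4}\frac{\pi(u)^2\,du}{(u-s)(\frac34-u+s)}.$$
The function $R$ is convex on $[0,\frac14]$, and
$$R(0)=R(\tfrac14)=36\int_1^3\frac{(v-1)^2(3-v)}v\,dv=108\log3-96<22.7.$$
The mirror-image bound holds for $g$, and it uses a disjoint part of the region defining $G$. Therefore $\int f^2+\int g^2\le22.7\,G$.

In $L$, substitute $s=(1-x)/4$ and $t=(3+y)/4$. The region becomes $x,y<1<x+y$, and we use
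$$(f+g)^2\le(1+y^2/x^2)f^2+(1+x^2/y^2)g^2.$$
Fix $s$ and integrate over $t$, writing $y=1-x+xv$. The coefficient of $f(s)^2$ is
$$\frac1{64}\int_0^1v(3+xv)\bigl(x^2+(1-x+xv)^2\bigr)\,dv\le\frac1{64}\int_0^1v(3+v)(1+v^2)\,dv=\frac{167}{3840}.$$
Here we used that the last factor is convex in $x$, with endpoint values $1$ and $1+v^2$. The same bound holds for the coefficient of $g(t)^2$. Thus $L\le\frac{167}{3840}\cdot22.7\,G\le G$.
\end{proof}

\section{The threshold}

\begin{theorem}[Exponential versus factorial size]\label{T:main}
Let $1\le\lambda<2$, and put $\theta=\max\bigl\{0,\frac{\lambda-\ls}{2-\ls}\bigr\}$ and $C=3\cdot10^5$.
\begin{enumerate}
\item[(a)] For every $m$, we have $\binom m{\lfloor m/2\rfloor}\le N(m,\lambda)\le C^m\,m^{\theta m}$.
\item[(b)] If $\lambda>\ls$, there is $c=c(\lambda)>0$ such that $N(m,\lambda)\ge(m!)^c$ for all large $m$.
\end{enumerate}
\end{theorem}

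\subsection{Bounding close domains}

We draw a ballot from the domain, reveal the ranks of a random set of candidates, and draw a second ballot consistent with what was revealed. A pair of hidden candidates behaves like a pair with independent scores, up to an error controlled by their mutual information. Such pairs contribute to the two distances in overall ratio at least $\ls$. A pair with one hidden and one revealed candidate contributes in ratio $2$. Once the blended ratio exceeds $\lambda$, the hidden ranks must be either concentrated or strongly dependent. In the second case, revealing a few more candidates removes their entropy quickly.

\begin{proof}[Proof of Theorem~\ref{T:main}(a)]
The lower bound is Example~\ref{X:shuffle}. For the upper bound we may assume $\lambda\ge\ls$. Let $\D$ be $\lambda$-close and let $\sigma$ be uniform on $\D$.

For $0<\rho<1$, let $S$ contain each candidate with probability $\rho$, independently of each other and of $\sigma$. Let $Z=(S,\sigma|_S)$. Write $Z^a$ and $Z^{ab}$ for the same data with $a$, or with $a$ and $b$, deleted from $S$. Let $\tau$ be a conditionally independent copy of $\sigma$ given $Z$.

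\smallskip\noindent{\em Step 1: entropy.}
Let $h(\rho)=\sum_a\Ent(\sigma(a)\mid Z^a)$, where $\Ent$ is Shannon entropy. Every set function $\psi$ satisfies
$$\frac d{d\rho}\E\psi(S)=\sum_a\E[\psi(S\cup\{a\})-\psi(S\setminus\{a\})].$$
Apply this to the entropy of the restriction of $\sigma$ to a set, and then to each term of $h$. With $I$ denoting mutual information, we get
\begin{equation}\label{E:area}
\log|\D|=\int_0^1h(\rho)\,d\rho,\qquad J:=-h'(\rho)=\sum_{a\ne b}I(\sigma(a);\sigma(b)\mid Z^{ab}).
\end{equation}

Define the dispersion of the hidden ranks by
$$\Delta=\frac12\sum_a\E\bigl[|\sigma(a)-\tau(a)|\bigm|a\notin S\bigr]=\frac{\E\,d_B(\sigma,\tau)}{1-\rho}.$$
An integer random variable with mean absolute value $\mu$ has entropy at most $1+\log(1+2\mu)$. This follows from Gibbs' inequality, by comparison with the law proportional to $(\frac\mu{1+\mu})^{|k|}$. Subtracting an independent variable cannot lower entropy, so we may apply the bound to $\sigma(a)-\tau(a)$, given $Z^a$ and $a\notin S$. Concavity of the logarithm then gives
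\begin{equation}\label{E:ent}
h/m\le1+\log(1+4\Delta/m).
\end{equation}

\smallskip\noindent{\em Step 2: comparison with independent scores.}
Give candidate $a$ the score $X_a=\sigma(a)-U_a$, where the $U_a$ are uniform on $(0,1)$ and independent of everything else. Fix $a\ne b$ and a value of $Z^{ab}$. Let $P$ be the conditional density of $(X_a,X_b)$, let $\wt P$ be the product of its marginals, and let $Y_{ab}$ be the indicator of $X_a<X_b$. Set
$$w_{ab}=\Var_P(Y_{ab}),\qquad v_{ab}=\E_P\Var_P(Y_{ab}\mid X_b),$$
and define $\wt w_{ab},\wt v_{ab}$ in the same way from $\wt P$. If $F_a,F_b$ are the marginal distribution functions, then
$$\wt w_{ab}=p_{ab}(1-p_{ab}),\qquad \wt v_{ab}=\int F_a(1-F_a)\,dF_b.$$
Obtain $W,V,\wt W,\wt V$ by averaging these four quantities over $Z^{ab}$ and summing over ordered pairs $a\ne b$.

Both $\sqrt{w_{ab}}$ and $\sqrt{v_{ab}}$ have the form $\inf_\phi\|(Y_{ab}-\phi)\sqrt P\|_2$. For the first, $\phi$ ranges over constants in $[0,1]$, and for the second, over $[0,1]$-valued functions of $X_b$. Since $|Y_{ab}-\phi|\le1$, replacing $P$ by $\wt P$ changes either quantity by at most $\|\sqrt P-\sqrt{\wt P}\|_2$. From $\log x\le x-1$,
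$$\Bigl\|\sqrt P-\sqrt{\wt P}\Bigr\|_2^2=2-2\int\sqrt{P\wt P}\le\int P\log(P/\wt P).$$
Both densities are constant on unit squares, so the right side is the mutual information of $\sigma(a)$ and $\sigma(b)$ at this value of $Z^{ab}$. By Minkowski's inequality,
\begin{equation}\label{E:hell}
\Bigl|\sqrt W-\sqrt{\wt W}\Bigr|\le\sqrt J,\qquad\Bigl|\sqrt V-\sqrt{\wt V}\Bigr|\le\sqrt J.
\end{equation}

\smallskip\noindent{\em Step 3: the two distances.}
We have $\E\,d_H(\sigma,\tau)=\sum_{a\ne b}\E\Var(Y_{ab}\mid Z)$. Splitting according to which of $a,b$ lie in $S$ shows that this equals $(1-\rho)^2W+2\rho(1-\rho)V$. Both $\sigma$ and $\tau$ lie in $\D$, so
\begin{equation}\label{E:one}
(1-\rho)W+2\rho V\le\lambda\Delta.
\end{equation}

Now let $F_a$ be the distribution function of $X_a$ given $Z$. Each rank is occupied exactly once, so $\sum_bdF_b$ is Lebesgue measure on $(0,m)$. Two independent draws from $F_a$ have expected distance $2\int F_a(1-F_a)\,dx$. By Jensen's inequality,
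$$\tfrac12\E\bigl[|\sigma(a)-\tau(a)|\bigm|Z\bigr]\le\int F_a(1-F_a)\,dx=\sum_b\int F_a(1-F_a)\,dF_b.$$
Suppose $a\notin S$. The term $b=a$ is $\frac16$, and the term of any other $b\notin S$ is $\wt v_{ab}$. If $b\in S$, then $F_a$ is constant on $(\sigma(b)-1,\sigma(b))$. The term is then $\Var(Y_{ab}\mid Z)$, whose average over $\sigma(b)$ is $v_{ab}$. Hence
\begin{equation}\label{E:two}
\Delta\le m/6+(1-\rho)\wt V+\rho V.
\end{equation}

Finally, apply $\HH\ge\ls\BB$ to the list $(F_a)_{a\notin S}$, take expectations, and divide by $1-\rho$. This gives $\frac m4+(1-\rho)\wt W\ge\ls\bigl(\frac m6+(1-\rho)\wt V\bigr)$. Since $\ls\ge1$,
\begin{equation}\label{E:three}
\ls(1-\rho)\wt V\le(1-\rho)\wt W+m/12.
\end{equation}

\smallskip\noindent{\em Step 4: a differential inequality.}
Let $\rho>\theta$ and put $\Lambda=(1-\rho)\ls+2\rho\le2$. By Theorem~\ref{T:location},
$$\Lambda-\lambda=(2-\ls)(\rho-\theta)\ge\tfrac35(\rho-\theta).$$
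Using \eqref{E:three}, then \eqref{E:hell} and \eqref{E:one}, we get
$$\sqrt{\Lambda\wt V}\le\sqrt{(1-\rho)\wt W+2\rho\wt V}+\sqrt{m/12}\le\sqrt{\lambda\Delta}+\sqrt{2J}+\sqrt{m/12}.$$
By \eqref{E:two} and \eqref{E:hell}, we also have $\sqrt\Delta\le\sqrt{\wt V}+\sqrt J+\sqrt{m/6}$. Together these give
$$(\sqrt\Lambda-\sqrt\lambda)\sqrt\Delta\le\sqrt{8J}+\sqrt{3m/4}\le3\sqrt{m+J}.$$
Since $\sqrt\Lambda-\sqrt\lambda\ge(\Lambda-\lambda)/\sqrt8$, it follows that $\Delta\le200(m+J)/(\rho-\theta)^2$.

Set $y=e^{-h/m}$, so that $y'=yJ/m\ge0$. Substituting the bound on $\Delta$ into \eqref{E:ent} gives
$$(\rho-\theta)^2\le801e\,(1+J/m)\,y\le2200\,(y+y').$$
Integrate from $\theta$ to $\rho$. Because $y$ is positive and nondecreasing, we obtain $(\rho-\theta)^3/3\le4400\,y(\rho)$. That is,
$$h(\rho)/m\le\log13200+3\log\frac1{\rho-\theta}\qquad(\theta<\rho<1).$$
For $\rho\le\theta$ we use $h\le m\log m$. Now \eqref{E:area} yields
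$$\log|\D|\le m(\theta\log m+\log13200+3),$$
and $13200\,e^3<C$.
\end{proof}

\subsection{Building close domains}

Sampling from an independent-score model gives exponentially many ballots whose pairwise ratios are all close to $\HH/\BB$. These ratios barely change when the ballots are cut into tiers. So the construction can be repeated inside each tier, on about $\log m$ scales.

\begin{proof}[Proof of Theorem~\ref{T:main}(b)]
Choose $F_1,\dots,F_r$ with $\gamma:=(\lambda\BB-\HH)/r^2>0$, and let $\bar F$ be their average. Fix a multiple $q\ge2$ of $r$ with $q>6/\gamma$, and let $n$ be a large multiple of $q$. Assign each of the $r$ distributions to $n/r$ candidates. Draw independent scores $X_a$, and let $\sigma$ rank them in increasing order. Let $\tau$ come from an independent set of scores $X'_a$.

Summing over pairs of candidates gives $\E\,d_H(\sigma,\tau)=(n/r)^2\HH-n/4$. Given $X_a$, the rank $\sigma(a)$ has mean within $1$ of $n\bar F(X_a)$ and variance at most $n/4$. Therefore
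$$\E\,d_B(\sigma,\tau)=\frac n2\sum_a\E|\bar F(X_a)-\bar F(X_a')|+O(n^{3/2})=(n/r)^2\BB+O(n^{3/2}).$$
So $\Phi=\lambda d_B-d_H$ has mean $(\gamma+o(1))n^2$.

Changing one of the $2n$ scores moves one ballot by at most $n$ in either metric, so it changes $\Phi$ by at most $3n$. The bounded differences inequality \cite{McD} says that if a function of $k$ independent variables changes by at most $b$ with each variable, then it falls $t$ below its mean with probability at most $\exp(-2t^2/(kb^2))$. Hence there is $\eta>0$ such that $\Pr(\Phi<\gamma n^2/2)\le e^{-3\eta n}$ for large $n$. By a union bound, there are $\lceil e^{\eta n}\rceil$ ballots with $\Phi\ge\gamma n^2/2$ on every pair.

Cut each of them into $q$ equal tiers. By \eqref{E:cut}, completions arising from two different ballots have $\Phi\ge\gamma n^2/2-3n^2/q>0$. In particular, the generalized ballots are distinct. Lemma~\ref{L:compose} gives
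$$N(n,\lambda)\ge e^{\eta n}N(n/q,\lambda)^q$$
for all large multiples $n$ of $q$. Thus $\log N(q^j,\lambda)\ge\eta q^j(j-O(1))$. For general $m$, use the largest power $q^j\le m$ and monotonicity.
\end{proof}

\subsection{Partial ballots}

\begin{corollary}\label{C:partial}
Theorem~\ref{T:main} holds for domains of complete and partial ballots, with $2C$ in place of $C$. In particular, any set of more than $(2C)^m$ such ballots contains a pair with $d_H>\ls d_B$. No exponential bound has this property for a constant larger than $\ls$.
\end{corollary}

\begin{proof}
Sort the ballots into at most $2^m$ classes according to the set of candidates they list. Within a class, both distances equal those between the complete rankings of the listed candidates. So each class of a $\lambda$-close domain has at most $N(m,\lambda)$ members. The lower bounds use only complete ballots.
\end{proof}

\section{The two ends of the range}

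\subsection{Ratios close to two}

Theorem~\ref{T:main} shows that lowering the constant to $2-\varepsilon$ reduces the exponent of $m!$ by at least $\varepsilon$. For small $\varepsilon$ the true loss is much larger.

\begin{theorem}[Cost of a small improvement]\label{T:near2}
If $301/m\le\varepsilon\le1/2$, then
$$\exp\Bigl(-\frac{144\,m\log m}{\log(1/\varepsilon)}\Bigr)\le\frac{N(m,2-\varepsilon)}{m!}\le\exp\Bigl(-\frac{m\log m}{640\log(1/\varepsilon)}\Bigr).$$
\end{theorem}

For the lower bound we need a way to certify slack in $d_H\le2d_B$.

\begin{lemma}\label{L:cross}
The number of pairs $(a,b)$ with $\sigma(a)<\sigma(b)<\tau(a)<\tau(b)$ is at most $2d_B(\sigma,\tau)-d_H(\sigma,\tau)$.
\end{lemma}

\begin{proof}
Give candidate $a$ the interval with endpoints $\sigma(a)$ and $\tau(a)+\frac12$. All the endpoints are distinct, and at most $2|\sigma(a)-\tau(a)|$ of them are interior to the interval of $a$. Each pair of intersecting intervals accounts for exactly two such incidences, so there are at most $2d_B$ intersecting pairs. These include the $d_H$ pairs on which the ballots disagree. They also include the pairs in the statement, on which the ballots agree.
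\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:near2}]
Write $\lambda=2-\varepsilon$. We begin with the upper bound. Relabeling the candidates preserves both metrics and acts transitively on ballots. A relabeled far domain meets a close domain in at most one ballot. Averaging over relabelings gives
\begin{equation}\label{E:anticode}
N(m,\lambda)\,M(m,\lambda)\le m!.
\end{equation}
So it suffices to build a large far domain.

Choose an even $q$ with $300/\varepsilon\le q\le301/\varepsilon$, and let $n$ be a multiple of $q$. Group $n$ candidates into couples, and let couple $j$ occupy ranks $j$ and $n+1-j$ in either order. This indexes a set of ballots by $\{0,1\}^{n/2}$. If two of them differ on a set $K$ of couples, then
$$d_B=\sum_{j\in K}(n+1-2j)\ge|K|^2,\qquad d_H=\sum_{j\in K}\bigl(2(n-2j)+1\bigr)=2d_B-|K|.$$
By Hoeffding's inequality, a Hamming ball of radius $n/8$ contains at most an $e^{-n/16}$ share of this cube. So we can greedily select at least $e^{n/16}$ of these ballots with $|K|\ge n/8$ for every pair.

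Cut each selected ballot into $q$ equal tiers. By \eqref{E:cut}, completions arising from two different ballots satisfy
$$2d_B-d_H\le\frac n2+\frac{3n^2}q<\frac{4n^2}q<\varepsilon\Bigl(\frac{n^2}{64}-\frac{n^2}q\Bigr)\le\varepsilon d_B.$$
In particular, the generalized ballots are distinct. Lemma~\ref{L:compose} and induction give $\log M(q^j,\lambda)\ge jq^j/16$.

Since $m\ge q$, the integer $j=\lfloor\log_qm\rfloor$ is at least $\frac12\log_qm$. Disjoint blocks of size $q^j$ can cover at least half of the $m$ candidates. By supermultiplicativity, $\log M(m,\lambda)\ge m\log m/(64\log q)$. As $\log q\le10\log(1/\varepsilon)$, the upper bound follows from \eqref{E:anticode}.

We turn to the lower bound. If $\varepsilon>4^{-6}$, it follows from $N\ge1$. Otherwise let $q=\lfloor\varepsilon^{-1/6}\rfloor\ge4$. Since $\log q\ge\frac1{12}\log(1/\varepsilon)$, it is enough to prove by induction that
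\begin{equation}\label{E:induct}
N(n,\lambda)\ge n!\,\exp(-12\,n\log n/\log q)\qquad\text{for all }n\ge1.
\end{equation}
If $n<q^2$, then any two distinct ballots have $2d_B-d_H\ge1\ge\varepsilon d_B$, by \eqref{E:DG} and integrality. So $N(n,\lambda)=n!$ in this case.

Let $n\ge q^2$, and fix tier sizes $n_1,\dots,n_q$ that are as equal as possible. Then $n_i\le2n/q\le n/\sqrt q$. Given generalized ballots $\alpha,\beta$ with these sizes, let cell $(i,j)$ consist of the candidates in tier $i$ of $\alpha$ and tier $j$ of $\beta$. Call a cell {\em heavy} if it has at least $n/q^3$ candidates. Say that $\alpha$ and $\beta$ {\em cross} if there are heavy cells $(i,j)$ and $(i',j')$ with $i<i'<j<j'$ or $j<j'<i<i'$. This relation is symmetric. If $\alpha$ and $\beta$ cross, then Lemma~\ref{L:cross} gives $2d_B-d_H\ge n^2/q^6\ge\varepsilon d_B$ for all their completions.

Fix $\alpha$, and suppose that $\beta$ does not cross it. The heavy cells with $i<j$ form noncrossing chords on $q$ points of a circle, so there are at most $2q$ of them. The same holds for $i>j$, so there are at most $5q$ heavy cells in all. At most $n/q$ candidates lie outside the heavy cells. We can therefore specify $\beta$ by choosing:
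\begin{itemize}
\item the set of heavy cells, in at most $2^{q^2}\le2^n$ ways;
\item the candidates outside heavy cells, and their tiers, in at most $2^nq^{n/q}\le4^n$ ways;
\item a heavy cell for each remaining candidate, in at most $\prod_ik_i^{n_i}$ ways, where $k_i$ is one more than the number of heavy cells in row $i$.
\end{itemize}
Since $\sum k_i\le6q$, the last product is at most $(6^q)^{2n/q}=36^n$. So at most $288^n<e^{6n}$ generalized ballots fail to cross $\alpha$.

Greedy selection now gives a pairwise crossing family of size at least $e^{-6n}n!/\prod n_i!$. By Lemma~\ref{L:compose} and induction,
$$\log\frac{N(n,\lambda)}{n!}\ge-6n-\sum_i\frac{12\,n_i\log(n/\sqrt q)}{\log q}=-\frac{12\,n\log n}{\log q},$$
which is \eqref{E:induct}.
\end{proof}

\subsection{Ratios bounded away from one}

Improving the bound $d_B\le d_H$ also costs a power of $m!$, but on this side there is no exponential regime.

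\begin{proposition}\label{P:far}
For each $1<\lambda<2$ there is $c>0$ such that $(m!)^c\le M(m,\lambda)\le(m!)^{1-c}$ for all large $m$.
\end{proposition}

\begin{proof}
Choose an integer $\ell$ with $2-1/\ell>\lambda$. Starting from a fixed ballot, permute only the candidates whose ranks are multiples of $\ell$. Let $d'_H,d'_B$ be the distances between the induced rankings of those candidates. Then $d_B=\ell d_B'$ and $d_H=d'_H+2(\ell-1)d'_B\ge(2-1/\ell)d_B$. Hence $M(m,\lambda)\ge\lfloor m/\ell\rfloor!$.

For the upper bound, choose $0<\xi<\frac14$ with $\frac14+\xi\le\lambda(\frac14-\xi)$. Then choose an even $q$ and $\eta>0$ with $1/q+2\sqrt{8\eta}\le\xi$. Sorting ballots by their last candidate shows that $M(m,\lambda)/m!$ is nonincreasing in $m$. So it suffices to show, for $m=q^k$, that a domain $\D$ with more than $e^{-\eta mk}m!$ ballots is not $\lambda$-far.

Reveal a ballot in $k$ rounds, each of which splits every tier into $q$ equal tiers. By the size of $\D$, in some round there is a generalized ballot $\alpha$ for which more than an $e^{-\eta m}$ share of the possible splittings occur in $\D$. Let $L$ be the tier size of $\alpha$, and let $A$ be the set of completions of those splittings. Then $A$ contains more than an $e^{-\eta m}$ share of the completions of $\alpha$, and every member of $A$ is within $d_H$-distance $mL/(2q)$ of $\D$.

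Let $f$ be the $d_H$-distance to $A$ from a uniform completion of $\alpha$, and expose that completion one rank at a time. The continuations of two choices for the next rank are matched by a transposition inside a tier, which has $d_H$-length less than $2L$. So the Doob martingale of $f$ has increments at most $2L$. Put $t=mL\sqrt{8\eta}$. By Azuma's inequality, each of the events $f\ge\E f+t$ and $f\le\E f-t$ has probability at most $\exp(-t^2/(8mL^2))=e^{-\eta m}$. Since $f$ vanishes on $A$, we get $\E f<t$.

Let $T$ exchange the upper and lower halves of every tier of $\alpha$. Then $d_H(\sigma,T\sigma)=d_B(\sigma,T\sigma)=mL/4$ for each completion $\sigma$. Because $|TA|=|A|$, some $\sigma\in A$ has $f(T\sigma)<2t$. We can therefore move $\sigma$ and $T\sigma$ into $\D$ at total $d_H$-cost at most $mL/q+2t\le\xi mL$. The two resulting ballots have $d_B\ge(\frac14-\xi)mL>0$ and $d_H\le(\frac14+\xi)mL\le\lambda d_B$.
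\end{proof}

\section{Conclusion}

Neither bound in \eqref{E:DG} can be improved by a fixed amount while keeping $(m!)^{1-o(1)}$ complete ballots. For the upper bound, a positive power of $m!$ can be kept exactly when the new constant exceeds $\ls$. At or below that value, the logarithm of the size of a domain is at most a constant multiple of what the two-slate interleavings of Example~\ref{X:shuffle} already achieve.

These results describe growth in the number of candidates. The constants are far too large to say anything about elections of the size studied in \cite{DT}. We also leave open the value of $\ls$ within $[5/4,\,993/710]$ and the exact exponent of $m!$ for $\ls<\lambda<2$.

\begin{thebibliography}{99}

\bibitem{AY} N. Alon and R. Yuster, The 123 theorem and its extensions, \emph{J. Combin. Theory Ser. A} 72 (1995).

\bibitem{AKB} A. Ashikhmin, G. Kramer, and S. ten Brink, Extrinsic information transfer functions: model and erasure channel properties, \emph{IEEE Trans. Inform. Theory} 50 (2004).

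\bibitem{BLMN} Y. Bartal, N. Linial, M. Mendel, and A. Naor, On metric Ramsey-type phenomena, \emph{Ann. of Math.} 162 (2005).

\bibitem{CSZ} R. J. Clarke, E. Steingr\'imsson, and J. Zeng, New Euler--Mahonian statistics on permutations and words, \emph{Adv. in Appl. Math.} 18 (1997).

\bibitem{Del} P. Delsarte, An algebraic approach to the association schemes of coding theory, \emph{Philips Res. Rep. Suppl.} 10 (1973).

\bibitem{DG} P. Diaconis and R. L. Graham, Spearman's footrule as a measure of disarray, \emph{J. Roy. Statist. Soc. Ser. B} 39 (1977).

\bibitem{DT} M. Duchin and K. Tapp, Metric geometry for ranking-based voting: Tools for learning electoral structure, arXiv:2602.10293.

\bibitem{FKMSV} R. Fagin, R. Kumar, M. Mahdian, D. Sivakumar, and E. Vee, Comparing partial rankings, \emph{SIAM J. Discrete Math.} 20 (2006).

\bibitem{Fuchs} S. Fuchs, Quantifying directed dependence via dimension reduction, arXiv:2112.10147.

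\bibitem{KLMS} D. Kokol Bukov\v{s}ek, P. Lazi\'c, B. Moj\v{s}kerc, and N. Stopar, The exact region determined by Spearman's footrule, Gini's gamma and Kendall's tau, arXiv:2601.07993.

\bibitem{Mau} B. Maurey, Construction de suites sym\'etriques, \emph{C. R. Acad. Sci. Paris S\'er. A--B} 288 (1979).

\bibitem{McD} C. McDiarmid, On the method of bounded differences, in \emph{Surveys in Combinatorics}, Cambridge Univ. Press, 1989.

\bibitem{Mon} A. Montanari, Estimating random variables from random sparse observations, \emph{European Trans. Telecommun.} 19 (2008).

\bibitem{PT} T. K. Petersen and B. E. Tenner, The depth of a permutation, arXiv:1202.4765.

\bibitem{RT} P. Raghavendra and N. Tan, Approximating CSPs with global cardinality constraints using SDP hierarchies, \emph{Proc. SODA}, 2012.

\bibitem{Raz} R. Raz, VC-dimension of sets of permutations, \emph{Combinatorica} 20 (2000).

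\bibitem{Rockel} M. Rockel, Kendall and Spearman bounds for Chatterjee's rank correlation under positive dependence, arXiv:2606.22074.

\end{thebibliography}

\end{document}
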